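# Exact worst-case latent dimension in triplet comparison based embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning and ordinal embedding place items in a latent space so as to satisfy triplet comparisons of the form "$u$ is closer to $v$ than to $w$". For $n$ items, the dimension needed in the worst case has been known only to lie between about $n/2$ and $n-2$. This work closes the gap. For every $n\ge 21$, we construct a consistent set of triplets whose Euclidean realizations all have dimension at least $n-2$. The construction also determines the worst-case dimension for $m\geq 209$ triplets to within one. That dimension is $\sqrt{2m}+O(1)$, where previously only its order was known. For large $n$, the same triplets require dimension $n-2$ in hyperbolic space, so negative curvature does not save a single dimension in the worst case.

## I. Introduction

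The width of the latent layer is among the first choices made in designing a representation learning system. When supervision consists of triplet comparisons, a latent space that is too narrow contains no configuration satisfying the data, however expressive the encoder is. It is therefore natural to ask which dimension accommodates every consistent set of triplets on $n$ items.

For complete orderings of the pairwise distances, [Bilu] proved a lower bound of about $n/2$ and an upper bound of $n$. Later, [Almendra-Hernández] identified $n-2$ as the optimal dimension in that setting. Their upper bound applies to triplets, but their setting also allows comparisons between disjoint pairs, which a triplet cannot express. For triplets, [Chatziafratis] proved a lower bound of about $n/2$ by counting sign patterns, and [Avdiukhin] showed that the worst-case dimension for $m$ triplets is $\Theta(\sqrt m)$. These are still the lower bounds quoted in [Arvanitakis]. Hyperbolic latent spaces have been proposed as a way to use fewer dimensions [Nickel, Suzuki], and ordinal obstructions in curved spaces were studied in [Tabaghi].

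In this work, we show that the answer for triplets is exactly $n-2$. This holds for $n\geq 21$ in Euclidean space and for all sufficiently large $n$ in hyperbolic space. We list all pairs of items so that consecutive pairs overlap, which lets triplets enforce the entire ordering. We then use one fixed test vector to show that, in every realization, all items but one are affinely independent. Two shorter results treat dot product similarity and randomly ordered data.

## II. Required behavior of an embedding

Let the items be $0,1,\dots,n-1$. A triplet $(u;v,w)$ consists of three distinct items. We ask the following of an embedding.

1. **Each item $v$ receives a single point $p_v$.**

   The points lie in $\mathbb R^d$ or in hyperbolic space $\mathbb H^d$. We represent $\mathbb H^d$ as one sheet of $\{p\in\mathbb R^{d+1}:[p,p]=-1\}$, where the bilinear form $[\cdot,\cdot]$ has $d$ positive directions and one negative direction. Then $\cosh \operatorname{dist}(p,q)=-[p,q]$. Other negative curvatures only rescale distances.

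2. **Each given triplet satisfies $\operatorname{dist}(p_u,p_v)<\operatorname{dist}(p_u,p_w)$.**

   A set of triplets is *consistent* if the relations $\{u,v\}<\{u,w\}$ contain no cycle. Consistency is necessary for a realization. It is also sufficient in $\mathbb R^{n-1}$, since the edge lengths of a regular simplex can be perturbed independently.

3. **The dimension $d$ is as small as possible.**

   We write $E(n)$ for the least $d$ such that every consistent set of triplets on $n$ items is realizable in $\mathbb R^d$. We define $H(n)$ in the same way for $\mathbb H^d$.

To an embedding we attach the matrix $D$, with $D_{uv}=\frac12\|p_u-p_v\|^2$ in the Euclidean case and $D_{uv}=\cosh\operatorname{dist}(p_u,p_v)-1$ in the hyperbolic case. Put $F(y)=-y^\top Dy$, and call $y\in\mathbb R^n$ *balanced* if its coordinates sum to zero. For balanced $y$, the two cases give, respectively,

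$$F(y)=\Big\|\sum_v y_vp_v\Big\|^2\qquad\text{and}\qquad F(y)=\Big[\sum_v y_vp_v,\ \sum_v y_vp_v\Big].\tag{1}$$

## III. Results

The upper bounds come from a known rank reduction argument [Barvinok, Pataki], whose proof we include.

**Lemma 1.** *Let $G$ be positive semidefinite, and let $m$ linear functionals on symmetric matrices be given. Some positive semidefinite matrix of rank $r$, with $r(r+1)/2\le m$, agrees with $G$ on all of them.*

*Proof.* Choose an agreeing positive semidefinite matrix $UU^\top$ of least rank $r$, where $U$ has $r$ columns. If $r(r+1)/2>m$, there is a nonzero symmetric $S$ such that all the functionals vanish on $USU^\top$. Replacing $S$ by a real multiple, we may assume that its largest eigenvalue is $1$. Then $U(I-S)U^\top$ is positive semidefinite, agrees with $G$, and has smaller rank. ∎

We now construct the hard instance. Let $n\ge21$, and set

$$N=n-1,\qquad \alpha=\lfloor\sqrt{N-4}\rfloor\ge4 .$$

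Let $P$ be the member of $\{N-1,N\}$ with the same parity as $\alpha$. Since $\alpha^2+4$ also has that parity,

$$\alpha^2+4\le P\le\alpha^2+2\alpha+4.\tag{2}$$

Put $a=(P-\alpha)/2$ and $b=(P+\alpha)/2$. The *test vector* $x$ has $x_0=\alpha$, and its last $P$ coordinates are

$$\underbrace{-1,+1,\ \dots,\ -1,+1}_{2a},\ \underbrace{-1,\dots,-1}_{\alpha}.$$

If $P=N-1$, the remaining coordinate is $x_1=0$. Thus $x$ is balanced and $\|x\|^2=\alpha^2+P$. Let $B=\{v:x_v=-1\}$, which has $b$ elements, and let $i^*$ be the first index with $x_{i^*}=1$.

We list all $L=\binom n2$ pairs of items as $\pi_1,\dots,\pi_L$, in three parts.

- **First part.** List the pairs $\{0,v\}$ with $v\in B$, in decreasing order of $v$.
- **Second part.** For $k=2,\dots,N$, list *row $k$*, which consists of the pairs $\{j,k\}$ with $1\le j<k$. Each row starts with $j=k-1$ and continues in nondecreasing order of $x_jx_k$, with ties broken by index. In row $N$ only, move $\{i^*,N\}$ to the end.
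- **Third part.** List the remaining pairs $\{0,v\}$, starting with $\{0,i^*\}$.

The first part ends at position $b$ and the second at position $T=b+\binom N2$.

Consecutive pairs always share an item. Indeed, the first part ends with $v\in\{1,2\}$, each row $k+1$ starts with $\{k,k+1\}$, and the last two parts meet at $i^*$. Hence each statement "$\pi_t$ is shorter than $\pi_{t+1}$" is a triplet. Let $\mathcal T_n$ be this consistent set of $L-1$ triplets.

Let $M_t$ be the identity plus the adjacency matrix of the graph with edges $\pi_1,\dots,\pi_t$, and let $J$ be the all-ones matrix. Given a realization of $\mathcal T_n$, put

$$c_0=D(\pi_1)\ge0,\qquad c_t=D(\pi_{t+1})-D(\pi_t)>0\quad(1\le t<L).$$

Comparing entries shows that

$$D=\sum_{t=0}^{L-1}c_t(J-M_t),\qquad\text{so}\qquad F(y)=\sum_{t=0}^{L-1}c_t\,y^\top M_ty\quad\text{for balanced }y.\tag{3}$$

For $b<t\le T$, let $k$ be the row containing $\pi_t$, and put $K=k-1$. Let $S\subseteq\{1,\dots,K\}$ consist of those $j$ for which $\{j,k\}$ is listed by position $t$. Define

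$$s=|S|,\qquad u=\min(s,K-s),\qquad \theta_t=\frac{(\alpha-1)P+2u}{\alpha^2+P}.$$

At this position, the items $1,\dots,K$ form a clique. The quadratic form of $M_t$ on the coordinates $1,\dots,N$ is therefore

$$Q_t(y)=\Big(\sum_{j=1}^{K}y_j\Big)^2+2y_k\sum_{j\in S}y_j+\sum_{j=k}^Ny_j^2.\tag{4}$$

The next two lemmas compare $x$ with the balanced vectors that vanish at item $0$, one position at a time.

**Lemma 2.** *The test vector satisfies*

- $x^\top M_tx=\|x\|^2-2\alpha t$ *for* $0\le t\le b$;
- $x^\top M_tx\le\|x\|^2-2\alpha b-2u=-\theta_t\|x\|^2$ *for* $b<t\le T$;
- $x^\top M_tx\le0$ *for* $t>T$.

*Proof.* Each pair in the first part contributes $-2\alpha$, which gives the first claim. For $t>T$, every unlisted pair is some $\{0,v\}$ with $x_0x_v\ge0$. Hence $x^\top M_tx\le x^\top Jx=0$.

For $b<t\le T$, we have $x^\top M_tx=\alpha^2-2\alpha b+Q_t(x)$. Since $2b=P+\alpha$, it suffices to prove

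$$Q_t(x)\le P-2u.\tag{5}$$

Set $R_k=(x_1+\dots+x_k)^2+\sum_{j>k}x_j^2$. By (4),

$$Q_t(x)=R_{k-1}+2\sum_{j\in S}x_jx_k=R_k-2\sum_{j\in\{1,\dots,K\}\setminus S}x_jx_k.\tag{6}$$

If $k\le N-\alpha$ and exactly $i$ of $x_1,\dots,x_k$ are nonzero, then $R_k=(i\bmod2)+P-i\le P$. If $k=N-\alpha+i$ with $0\le i\le\alpha$, then $R_k=i^2+\alpha-i\le\alpha^2\le P-4$.

The products $x_jx_k$ in any row belong to $\{-1,0,1\}$, and at most one is zero. Wherever a nondecreasing sequence of such products is cut, either every term before the cut is $-1$ or every term after it is $+1$.

Suppose that $k\le N-\alpha$. Then row $k$ has a single entry or begins with the product $-1$, so the whole row is nondecreasing. By (6), $Q_t(x)$ equals $R_{k-1}-2s$ or $R_k-2(K-s)$. Both are at most $P-2u$.

Suppose that $k>N-\alpha$, so that $R_{k-1},R_k\le P-4$. If $s=K$, then (5) is immediate. Otherwise, apply the observation about cuts to the row with its first and last entries removed. This gives

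$$Q_t(x)\le R_{k-1}+4-2s\qquad\text{or}\qquad Q_t(x)\le R_k+4-2(K-s),$$

and (5) follows again. ∎

**Lemma 3.** *Every balanced unit vector $y$ with $y_0=0$ satisfies*

- $y^\top M_ty=1$ *for* $0\le t\le b$;
- $y^\top M_ty\ge-\theta_t$ *for* $b<t\le T$;
- $y^\top M_ty=0$ *for* $t>T$.

*If $\alpha\ge12$, the second bound improves to $-\theta_t+\frac18$.*

*Proof.* On the coordinates $1,\dots,N$, the matrix $M_t$ is the identity when $t\le b$ and the all-ones matrix when $t>T$. This proves the first and third claims.

Let $b<t\le T$, and write

$$f=s/K,\qquad Y=\sum_{j=1}^Ky_j,\qquad r=\Big(\sum_{j=1}^Ky_j^2\Big)^{1/2}.$$

The vector $\mathbf 1_S-f\mathbf 1\in\mathbb R^K$ has squared norm $Kf(1-f)$, so

$$\Big|\sum_{j\in S}y_j-fY\Big|\le r\sqrt{Kf(1-f)}.$$

Also, $Y^2+2fYy_k+y_k^2\ge(1-f^2)y_k^2\ge2f(1-f)y_k^2$. Since $y_k^2+r^2\le1$, equation (4) gives, for any $\theta\ge0$,

$$y^\top M_ty+\theta\ \ge\ \big(\theta+2f(1-f)\big)y_k^2-2\sqrt{Kf(1-f)}\,|y_k|\,r+\theta r^2.$$

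The right side is a quadratic form in $(|y_k|,r)$. It is nonnegative when its determinant is, that is, when

$$\theta^2\ge(K-2\theta)f(1-f)=u\Big(1-\frac{2\theta}K\Big)\Big(1-\frac uK\Big).$$

This holds automatically if $K\le2\theta$. If $K>2\theta$, replacing $K$ by $P\geq K$ can only increase the last expression. With $g=u/P\le\frac12$, we conclude that $y^\top M_ty\ge-\theta$ whenever

$$\theta^2\ge(P-2\theta)\,g(1-g).\tag{7}$$

Let $\rho=2P/(\alpha^2+P)$, and consider $\theta=\tau+\rho g$ with $\tau\ge0$. The inequality of arithmetic and geometric means gives

$$\theta^2=\big(\tau(1-g)+(\tau+\rho)g\big)^2\ge4\tau(\tau+\rho)\,g(1-g).$$

As $\theta\ge\tau$, condition (7) therefore holds whenever

$$\psi(\tau):=4\tau(\tau+\rho)+2\tau-P\ge0.$$

The choice $\tau_0=\rho(\alpha-1)/2$ gives $\theta=\theta_t$. To evaluate $\psi(\tau_0)$, put $\eta=(P-\alpha^2)/(P+\alpha^2)$. Then $\rho=1+\eta$ and $\alpha^2\rho^2=P(1-\eta^2)$, so

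$$\psi(\tau_0)=\rho^2(\alpha^2-1)+\rho(\alpha-1)-P=\alpha-2+(\alpha-3)\eta-(P+1)\eta^2.$$

By (2), we have $0<\eta\le(\alpha+2)/(\alpha^2+\alpha+2)$ and $P+1\le(\alpha+2)^2$.

If $\alpha=4$, then $P\le28$ and $\eta\le3/11$. Thus $\psi(\tau_0)\ge2+\eta-29\eta^2$, a concave function that is positive at both $0$ and $3/11$. If $\alpha\ge5$, then

$$(P+1)\eta^2\le\Big(\frac{(\alpha+2)^2}{\alpha^2+\alpha+2}\Big)^2\le\Big(\frac{49}{32}\Big)^2<3,$$

so $\psi(\tau_0)>\alpha-5\ge0$. This proves the second claim.

Finally, the bound on $\eta$ gives $\rho\alpha\le\alpha+\frac32$. For $\alpha\ge12$, it follows that

$$\psi\big(\tau_0-\tfrac18\big)=\psi(\tau_0)-\frac{\rho\alpha}2-\frac3{16}\ge\frac\alpha2-6\ge0,$$

so we may take $\theta=\theta_t-\frac18$. ∎

Summing these comparisons over all positions gives our main result.

**Proposition 1.** *For every $n\ge21$, we have $E(n)=n-2$. In every Euclidean realization of $\mathcal T_n$, the points $p_1,\dots,p_{n-1}$ are affinely independent.*

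*Proof.* Let $y$ be a balanced unit vector with $y_0=0$. Lemmas 2 and 3 give

$$y^\top M_ty\ge\frac{x^\top M_tx}{\|x\|^2}\qquad\text{for every }t,$$

with strict inequality at $t=1$. All $c_t$ are nonnegative and $c_1>0$, so (3) and (1) imply

$$\Big\|\sum_vy_vp_v\Big\|^2=F(y)>\frac{F(x)}{\|x\|^2}\ge0.$$

Thus $p_1,\dots,p_{n-1}$ have no affine dependence, and $d\ge n-2$.

The matching upper bound is due to [Almendra-Hernández], and it also follows from Lemma 1. Realize a consistent set of triplets in some dimension and sort its $\binom n2$ squared distances. The $\binom n2-1$ consecutive differences are linear functionals of the Gram matrix, and preserving them preserves every triplet. Lemma 1 gives a realization of dimension $r$ with $r(r+1)/2<n(n-1)/2$, so $r\le n-2$. ∎

The set $\mathcal T_n$ is small enough to also determine the dependence on the number of comparisons.

**Proposition 2.** *Let $d(m)$ be the least Euclidean dimension in which every consistent set of at most $m$ triplets, on any number of items, is realizable. For $m\ge209$,*

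$$\Big\lfloor\frac{\sqrt{8m+9}-3}2\Big\rfloor\le d(m)\le\Big\lfloor\frac{\sqrt{8m+1}-1}2\Big\rfloor.$$

*The bounds differ by at most one, and they coincide when $m+1$ is a triangular number.*

*Proof.* For the upper bound, apply Lemma 1 to the functionals $D_{uw}-D_{uv}$ of the given triplets. For the lower bound, use $\mathcal T_n$ with the largest $n$ satisfying $\binom n2-1\le m$. This is $n=\lfloor(1+\sqrt{8m+9})/2\rfloor\ge21$. The two expressions inside the floors differ by less than one. When $m=\binom n2-1$, both bounds equal $n-2$. ∎

In hyperbolic space, $F(x)$ can be negative. We show that it cannot be negative enough to overcome the extra $\frac18$ in Lemma 3.

**Proposition 3.** *For all sufficiently large $n$, we have $H(n)=n-2$.*

*Proof.* Given a Euclidean realization, send $p_v$ to $(\sqrt{1+\varepsilon^2\|p_v\|^2},\varepsilon p_v)\in\mathbb H^d$, where the first coordinate is the negative direction. The new matrix $D$ is $\varepsilon^2$ times the old one, up to $O(\varepsilon^4)$. Strict comparisons survive for small $\varepsilon$, so $H(n)\le n-2$.

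Now take a hyperbolic realization of $\mathcal T_n$ with $\alpha\ge12$. All implied constants below are absolute. The matrix $(-[p_u,p_v])_{u,v}$ has at most one positive eigenvalue. So does $D$, which is obtained from it by subtracting $J$. Consequently,

$$(w^\top Dz)^2\ge(w^\top Dw)(z^\top Dz)\qquad\text{whenever }w^\top Dw>0,\tag{8}$$

since otherwise $D$ would be positive definite on a plane.

Multiply $D$, and with it $F$ and the $c_t$, by a positive constant so that $D(\pi_{b+1})=1$. Put $h=D(\pi_{T+1})=\sum_{t\le T}c_t\ge1$.

We first bound $h$. Choose $1\le i<j<k\le N-\alpha$ with $x_i=1$ and $x_j=x_k=-1$, and let $\mu=D_{jk}>0$. The ordering of the list gives

$$D_{0j},D_{0k}\le1,\qquad D_{ij},D_{ik}\le\mu,\qquad D_{0i}\ge h.$$

Apply (8) with $w=e_j+e_k$ and $z=\mu e_0+e_i$, where the $e_v$ are standard basis vectors. This gives $(4\mu)^2\ge(2\mu)(2\mu h)$, so $h\le4$.

Next we bound $F(x)$ from below. Let $w=\mathbf 1_B$, so that $w^\top Dw\ge b(b-1)$. We claim that

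$$|w^\top M_tx|\le b+\alpha\min(t,b)\quad(t\le T),\qquad w^\top M_tx=0\quad(t>T).\tag{9}$$

For $t\le b$, the value is $-b+\alpha t$. For $t>T$, every row of $M_t$ indexed by $B$ consists of ones, and $x$ is balanced.

For $b<t\le T$, let $k$ now denote the row containing $\pi_t$. If $v\in B\setminus\{k\}$, then $(M_tx)_v-\alpha$ is either $-1$ or a partial sum $x_1+\dots+x_l$. All of these lie in $[-\alpha,0]$, so $|(M_tx)_v|\le\alpha$. If $k\in B$, then $(M_tx)_k$ lies between $\alpha-b$ and $\alpha+a=b$. This proves (9).

Let $\gamma=\sum_{t\le T}c_t\min(t,b)/b$, so that $0\le\gamma\le4$. Since $Jx=0$, equations (3) and (9) give $|w^\top Dx|\le b(4+\alpha\gamma)$. Using (8) for the left inequality and Lemma 2 for the right, we obtain

$$-2(4+\alpha\gamma)^2\le F(x)\le4\|x\|^2-2\alpha b\gamma.\tag{10}$$

Because $\gamma\le4$ and $\|x\|^2\le3\alpha^2$, the two ends of (10) show that $2\alpha b\gamma=O(\alpha^2)$. As $2b\ge\alpha^2$, this means $\alpha\gamma=O(1)$. The left inequality in (10) now gives $F(x)\ge-O(1)$.

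Finally, let $y$ be a balanced unit vector with $y_0=0$, and put $\delta=1/(16\alpha)$. For $b<t\le T$, we have $\theta_t\le\rho\alpha/2\le\alpha$, and hence $\delta(\theta_t+1)\le\frac18$. Lemmas 2 and 3 therefore give

$$y^\top M_ty\ge(1-\delta)\frac{x^\top M_tx}{\|x\|^2}+\delta\qquad(0\le t\le T).$$

For $t>T$, the same inequality holds without the final $\delta$. Summing with the weights $c_t$,

$$F(y)\ge(1-\delta)\frac{F(x)}{\|x\|^2}+\delta h\ge\frac1{16\alpha}-O(\alpha^{-2}),$$

which is positive for large $n$. By (1), the form $[\cdot,\cdot]$ is then positive definite on a subspace of dimension $n-2$. Hence $d\ge n-2$. ∎

Dot product similarity has a simpler exact answer if an item's similarity to itself may appear in a comparison. We use a finite, strict form of an argument of [Susman], in which comparisons with the image of the zero vector force orthogonality and hence linear independence.

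**Proposition 4.** *Let $n\ge3$. Every realizable system of comparisons $\langle p_u,p_v\rangle<\langle p_u,p_w\rangle$ on $n$ items, with repeated indices allowed, is realizable in $\mathbb R^{n-1}$. Some such system requires dimension $n-1$.*

*Proof.* For the upper bound, sort the $\binom{n+1}2$ Gram entries of a realization and apply Lemma 1 to their consecutive differences.

For the lower bound, impose

$$\langle p_0,p_0\rangle<\langle p_0,p_v\rangle\qquad\text{and}\qquad\langle p_u,p_v\rangle<\langle p_u,p_0\rangle$$

for all distinct $u,v\ge1$. If $w_0,\dots,w_{n-1}$ form a regular simplex centered at the origin, these hold for $p_0=-w_0/2$ and $p_v=p_0+w_v$.

In any realization, the vectors $q_v=p_v-p_0$ satisfy $\langle p_0,q_v\rangle>0$ and $\langle q_u,q_v\rangle<0$ for $u\ne v$. A linear dependence would write some vector $z$ as two nonnegative combinations of the $q_v$ with disjoint supports. Taking the inner product of the two expressions gives $\|z\|^2\le0$, so $z=0$. Pairing with $p_0$ then shows that all coefficients vanish. Thus the $n-1$ vectors $q_v$ are independent. ∎

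Nearly full dimension is also needed for typical data, even when comparisons involve only distinct items. The following proof is the counting argument of [Bilu, Chatziafratis] with the rotational degrees of freedom removed. This raises its conclusion from $n/2$ to $n-o(n)$.

**Proposition 5.** *There is an absolute constant $C$ such that the following holds for large $n$. Order the $\binom n2$ pairs uniformly at random and take all induced triplets. With probability at least $1-e^{-n^2}$, realizing them by Euclidean distances or by dot products requires dimension greater than $n-Cn/\sqrt{\log n}$.*

*Proof.* Let $d=\lfloor n-Cn/\sqrt{\log n}\rfloor$, which is at least $n/2$ for large $n$. After an orthogonal transformation, the $i$-th point is supported on its first $\min(i,d)$ coordinates. This leaves

$$q=\binom{n+1}2-\binom{n-d+1}2\ge n^2/4$$

variables. Either model is described by the signs of $M=n\binom{n-1}2\le n^3/2$ quadratic polynomials. By [Warren], $M\ge q$ quadratic polynomials in $q$ variables have at most $(8eM/q)^q$ strict sign patterns. Here this is at most $(16en)^q$.

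A pattern determines, for each item, the ordering of its pairs with earlier items. These orderings concern disjoint sets of pairs, so they are independent and uniform. Each pattern therefore has probability at most

$$\prod_{k=1}^{n-1}\frac1{k!}=\exp\big(-\tfrac12n^2\log n+O(n^2)\big).$$

A union bound shows that the probability of a realization is at most $\exp\big(-\frac12(n-d)^2\log n+O(n^2)\big)$, with an absolute implied constant. Taking $C$ large proves the claim. ∎

These lower bounds concern the latent points themselves, so they hold for every encoder architecture and training procedure. In particular, a Euclidean model with fewer than $n-2$ latent coordinates cannot attain zero triplet loss on $\mathcal T_n$ with any positive margin.

## IV. Conclusion

We showed that the worst-case dimension for preserving triplet comparisons on $n\ge21$ items is exactly $n-2$, which removes the factor of two between the earlier bounds. One explicit instance proves this, determines the dimension for $m\ge209$ triplets to within one, and remains extremal in hyperbolic space for large $n$.

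Our construction does not cover $n\le20$, and we have not optimized the threshold on $n$ in the hyperbolic case. For dot products without self-comparisons, and for randomly ordered data, we determine the dimension only to first order. Finding the lower-order terms in these two settings remains open.
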